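# Unequal inputs and delayed self-inhibition in a perceptual decision-making model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a model of two neural populations with delayed self-inhibition and plastic synapses. Morawski and Czartoszewska analyzed its loss of stability for equal inputs. We treat arbitrary positive constant inputs, every Hill coefficient $n\ge1$ and every plasticity time scale. Each positive steady state that is linearly stable without delay loses stability exactly once, through a Hopf bifurcation. The critical delay lies between $\tau_r$ and $(2+\sqrt2)\tau_r$, where $\tau_r$ is the time scale of the firing rates. If the maximal synaptic weight is below $1$ and the delay is at most $\tau_r$, then every nonnegative solution with initial weights below this maximum converges. The bound $\tau_r$ cannot be enlarged uniformly in the parameters. Unequal inputs can also produce five steady states. More than three are possible exactly when $1<n<n_*\approx1.2403$.

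## 1. Introduction

### 1.1. Neuroscientific context

In winner-take-all models of a binary perceptual choice, each alternative is represented by a neural population, and the more active population determines the answer. Evidence for one alternative appears as a difference between the inputs. Equal inputs therefore describe the network without a stimulus, while an actual decision involves unequal ones.

Delayed self-inhibition can make the activities oscillate, which has been proposed as a source of wrong or ambiguous choices [1, 4]. We ask how much delay the network tolerates while a stimulus is present.

### 1.2. Presentation of the model

The model goes back to Piskała et al. [9]. In the form given in [8] it reads

$$
\begin{aligned}
\tau_r\dot r_1&=-r_1(t-\tau)+w_2r_2+I_1,\\
\tau_r\dot r_2&=-r_2(t-\tau)+w_1r_1+I_2,\\
\tau_w\dot w_i&=-w_i+\epsilon f(r_1r_2),\quad i=1,2,
\end{aligned}
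\qquad f(p)=\frac{p^n}{1+p^n}. \tag{1}
$$

Here $r_i$ are the firing rates and $w_i$ the synaptic weights. The constants satisfy $I_1,I_2,\epsilon,\tau_r>0$, $\tau,\tau_w\ge0$ and $n\ge1$. The value $\tau_w=0$ gives the two-equation *quasi-steady state approximation*. The restriction to $w_1=w_2$ is the *three-equation model* of [8].

Foryś et al. [4] studied the two-equation model for $n=2$. They found up to three steady states and a Hopf bifurcation, which is subcritical for some parameters. Morawski and Czartoszewska [8] considered $n\ge1$ and both reduced models. For $I_1=I_2$, they showed that a stable steady state becomes unstable at a critical delay, where a Hopf bifurcation occurs. In the three-equation model they leave out a possible resonance, and their formula for the delay needs a sign condition, ensured by $\tau_w\le\tau_r$. Their analysis is local and relies on a factorization that uses the symmetry. Unequal inputs are treated by simulation.

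We improve this result as follows.

- **Stability and bifurcation (Theorem 2.4).** The single loss of stability and the Hopf bifurcation hold for the full System (1), for all inputs and all $\tau_w$, with no exception for resonance. The main step is to prove that characteristic roots can only cross the imaginary axis from left to right.
- **The critical delay (Theorem 2.5).** It lies in $(\tau_r,(2+\sqrt2)\tau_r)$, and for every $\tau_w>0$ it exceeds its quasi-steady state value.
- **Global convergence (Theorem 2.6).** For $\epsilon<1$ and $\tau\le\tau_r$, nonnegative solutions with $w_i(0)<\epsilon$ converge, and $\tau_r$ is the best parameter-independent bound.
- **Steady states (Theorem 2.1).** The bound of three steady states extends to all inputs and all $\epsilon$ if and only if $n=1$ or $n\ge n_*$.

## 2. Model analysis

We measure time in units of $\tau_r$. Thus $\tau_r=1$ from now on, and the plasticity time scale is $\sigma=\tau_w/\tau_r$.

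### 2.1. Steady states

Adding the first two equations shows that a positive steady state has $w_1=w_2=w<1$. Its rates are

$$
r_1=\frac{I_1+wI_2}{1-w^2},\qquad r_2=\frac{I_2+wI_1}{1-w^2}. \tag{2}
$$

We associate with it the numbers

$$
a=\tfrac12\epsilon f'(r_1r_2)(r_1+r_2)^2,\qquad
b=\tfrac12\epsilon f'(r_1r_2)(r_1-r_2)^2,\qquad
\Gamma=\frac a{1-w}+\frac b{1+w}. \tag{3}
$$

Note that $a>b\ge0$. Section 2.2 shows that $\Gamma<1$ is the condition for linear stability at $\tau=0$.

Put $K=(I_1^2+I_2^2)/2$ and $\delta=I_1I_2/K$. These range independently over $(0,\infty)$ and $(0,1]$, and $\delta=1$ means equal inputs. By (2),

$$
r_1r_2=p(w):=K\,\frac{2w+\delta(1+w^2)}{(1-w^2)^2}.
$$

Positive steady states correspond to the zeros in $(0,\min\{1,\epsilon\})$ of

$$
\Psi(w)=\frac1n\ln\frac{w}{\epsilon-w}-\ln p(w).
$$

Let $Q=1+3\delta w+3w^2+\delta w^3$ and

$$
\chi(w)=\frac{p}{wp'}=\frac{(1-w^2)\big(2w+\delta(1+w^2)\big)}{2wQ}.
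$$

Then $\Psi'$ has the sign of $\chi-n(1-w/\epsilon)$. At a steady state we have $\Gamma=\epsilon f'(p)p'=n(1-w/\epsilon)/\chi$, so $\Psi'$ has the sign of $1-\Gamma$ there.

With $m=1/\delta$ and $\xi=\epsilon/n$, the difference $\chi-n(1-w/\epsilon)$ equals $\delta P(w)/(\xi wQ)$, where

$$
P=w^5+\big(3m-\epsilon-\tfrac\xi2\big)w^4+\big(3-m(3\epsilon+\xi)\big)w^3+(m-3\epsilon)w^2-m(\epsilon-\xi)w+\tfrac\xi2. \tag{4}
$$

To state the result, let $Z\approx24.928$ be the unique root in $(1,\infty)$ of $3Z^3-74Z^2-21Z+36$. Define

$$
X=\frac{4Z+3}{Z(3Z+4)},\qquad
n_*=\frac{3-6X-X^2+4Z(1+X)}{3(1-X)^2+4Z(1-3X)}\approx1.2403. \tag{5}
$$

**Theorem 2.1.** *System (1) has at most five positive steady states. For a given $n\ge1$, there exist $\epsilon,I_1,I_2$ giving more than three if and only if $1<n<n_*$. For some parameters there are five, three of which satisfy $\Gamma<1$.*

*Proof.* We have $P(-1)=4(1+\epsilon)(m-1)\ge0$, so $P$ has a root in $(-\infty,-1]$ and at most four positive roots. By Rolle's theorem, $\Psi$ has at most five zeros.

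For $n=1$ the linear term of $P$ vanishes. Four sign changes among the coefficients would then require $\epsilon>2m$ and $4m\epsilon<3$, which is impossible because $m\ge1$. By Descartes' rule $P$ has at most two positive roots, so there are at most three steady states.

*The region where $\chi$ is concave.* Primes denote derivatives in $w$. Let

$$
\psi=\partial_\delta\chi=\frac{(1-w^2)^3}{2wQ^2}.
$$

Then $-w\psi'/\psi=1+\phi$, where $\phi=\phi_0+2\phi_1$, $\phi_0=6w^2/(1-w^2)$ and $\phi_1=wQ'/Q$. We have $w\phi_0'=2\phi_0+\phi_0^2/3$. Also $w\phi_1'\le3\phi_1$, since $Q$ is a cubic with nonnegative coefficients. Hence

$$
\psi'<0,\qquad w^2\psi''/\psi=(1+\phi)(2+\phi)-w\phi'\ge2. \tag{6}
$$

It follows that $\chi''$ and $T:=\chi-w\chi'$ have positive derivatives in $\delta$, while $\chi'$ decreases in $\delta$. At the extreme values of $\delta$,

$$
\chi|_{\delta=0}=\frac{1-w^2}{1+3w^2},\qquad
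\chi''|_{\delta=0}=-\frac{8(1-9w^2)}{(1+3w^2)^3},\qquad
\chi|_{\delta=1}=\frac{1-w}{2w}.
$$

In particular $\chi'<0$. The set where $\chi''<0$ is the connected region

$$
\mathcal K=\{0<w<1/3,\ 0<\delta<\hat\delta(w)\},
$$

where $\hat\delta$ is smooth with values in $(0,1)$. For $\delta>0$, $\chi''$ vanishes exactly on the graph of $\hat\delta$. By (6), $\hat\delta(w)\le Cw^3(1-9w^2)$ for a constant $C$, so $\hat\delta$ has an interior maximum.

*The supremum of $T$ on $\mathcal K$.* At a critical point $w_0$ of $\hat\delta$ we have $\chi''=\chi'''=0$. Write the tangent line to $\chi$ there as $n(1-w/\epsilon)$, so that $n=T$. Then $P=(w-w_0)^4(w+\beta)$ with $\beta\ge1$. Put $X=w_0^2$ and $Z=w_0\beta$. Comparing coefficients in (4) gives

$$
\begin{gathered}
w_0\xi=2X^2Z,\qquad 8w_0m=3Z(1-X)^2-12X+4X^2,\\
8w_0\epsilon=Z(1-18X+X^2)-4X+12X^2,\\
4m\xi=3(1-X)^2+4Z(1-3X),\qquad 4m\epsilon=3-6X-X^2+4Z(1+X).
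\end{gathered}
$$

Substitute the first three identities into the last two and divide by $(1-X)^2$. This yields

$$
3XZ^2-4(1-X)Z-3=0,
$$
$$
3(1-18X+X^2)Z^2+8X(5X-11)Z+48X(X-1)=0.
$$

The first equation is the formula for $X$ in (5), and $X<1$ forces $Z>1$. The second then becomes

$$
(Z+1)^2(3Z^3-74Z^2-21Z+36)=0.
$$

The cubic has one root in each of $(-1,0)$, $(0,1)$ and $(1,\infty)$. So the critical point is unique, and $T=\epsilon/\xi=n_*$ there.

Since $T'=-w\chi''$, the derivative of $T(w,\hat\delta(w))$ has the sign of $\hat\delta'$. Therefore $T\le n_*$ wherever $\chi''\le0$, and $\sup_{\mathcal K}T=n_*$. Also $T\to1$ as first $\delta\to0$ and then $w\to0$. Thus $T$ takes every value of $(1,n_*)$ on $\mathcal K$.

*Counting the zeros.* Put $R=(n-\chi)/w$. Then $\Psi'$ has the sign of $n/\epsilon-R$, and $w^2R'=T-n$.

Let $n\ge n_*$. Wherever $T>n$ we have $T'<0$, so $\{T>n\}$ is an initial subinterval of $(0,1)$. The nonconstant rational function $R$ therefore first increases and then decreases. So $\Psi'$ has at most two zeros, and $\Psi$ has at most three.

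Let $1<n<n_*$, and choose $(w_0,\delta)\in\mathcal K$ with $T=n$. Then $R$ has a strict local minimum at $w_0$, with value $-\chi'(w_0)>0$. Put $\epsilon_0=n/R(w_0)>w_0$. For $\epsilon=\epsilon_0$ the function $\Psi$ strictly decreases near $w_0$, so we may fix $w_-<w_0<w_+$ with

$$
\Psi(w_-)>\Psi(w_0)>\Psi(w_+).
$$

Decreasing $\epsilon$ slightly preserves these inequalities and makes $\Psi'(w_0)>0$. Now choose $K$ so that $\Psi(w_0)=0$. Since $\Psi(0^+)=-\infty$, there are at least four zeros in $(0,w_+)$.

If $\epsilon<1$, then $\Psi(\epsilon^-)=+\infty$ gives a fifth zero. This happens for $(w_0,\delta)$ near $(1/3,0)$, where $(n,\epsilon_0)$ is near $(7/6,7/9)$. The five zeros are simple, because $\Psi'$ has at most four zeros. Hence $\Psi'>0$ at the first, third and fifth. ∎

### 2.2. Model with non-zero delay and arbitrary inputs

Fix a positive steady state. For $\sigma>0$ the difference $w_1-w_2$ decays like $e^{-t/\sigma}$ and contributes only the characteristic root $-1/\sigma$. Linearizing in the variables $r_1+r_2$, $r_1-r_2$ and $(w_1+w_2)/2$, we find that the remaining roots are the zeros of

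$$
W(\lambda)=(1+\sigma\lambda)(z^2-w^2)-a(z+w)-b(z-w),\qquad z=\lambda+e^{-\lambda\tau}. \tag{7}
$$

The same formula holds for $\sigma=0$.

We have $W(0)=(1-w^2)(1-\Gamma)$ and $W(+\infty)=+\infty$. So, by the argument used in [8], there is a positive root for every $\tau$ when $\Gamma>1$. When $\Gamma=1$, zero is a root for every $\tau$. In the rest of the derivation we assume $\Gamma<1$.

Put $A=a+b$ and $c=(a-b)/A\in(0,1]$. The assumption $\Gamma<1$ reads

$$
A(1+cw)<1-w^2. \tag{8}
$$

Define

$$
\kappa=\frac1{1+\sigma\lambda},\quad u=A\kappa+2cw,\quad D=\sqrt{u^2+4(1-c^2)w^2},\quad \mu_\pm(\lambda)=\frac{A\kappa\pm D}2. \tag{9}
$$

In a neighborhood of the half-plane $\operatorname{Re}\lambda\ge0$ we have $\operatorname{Re}u>0$, so the radicand avoids $(-\infty,0]$. The principal root $D$ is therefore analytic and nonzero there, and

$$
W=(1+\sigma\lambda)W_+W_-,\qquad W_\pm=\lambda+e^{-\lambda\tau}-\mu_\pm(\lambda). \tag{10}
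$$

The factors $W_+$ and $W_-$ have no common zero.

The numbers $\mu_\pm$ are the eigenvalues of $\operatorname{diag}(w,-w)+\kappa\,\mathbf v\mathbf v^{T}$, where $\mathbf v=(\sqrt a,\sqrt b)^T$. Pair the eigenvalue equation with a unit eigenvector and use $0<\operatorname{Re}\kappa\le1$. This gives

$$
-w\le\operatorname{Re}\mu_\pm(\lambda)\le\mu_+(0)<1\qquad(\operatorname{Re}\lambda\ge0), \tag{11}
$$

where the last inequality follows from (8).

For $y>0$ write $\mu_\pm(iy)=x_\pm-iq_\pm$. The same pairing gives $q_\pm\ge0$. From $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ we get $\operatorname{Re}D\ge\operatorname{Re}u$. Also $\operatorname{Im}D\le0$. Consequently

$$
-w\le x_-<0<x_+<1,\qquad 0\le q_-\le q_+,\qquad q_++q_-=\frac{A\sigma y}{1+\sigma^2y^2}. \tag{12}
$$

Following Cooke and van den Driessche [2], we locate the imaginary roots by means of

$$
F_\pm(y)=|\mu_\pm(iy)-iy|^2-1.
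$$

For equal inputs, $F_\pm=0$ reduces to an equation of degree at most two in $y^2$. For unequal inputs and $\sigma>0$ this reduction is not available, and the following lemma replaces it.

**Lemma 2.2.** *If $\Gamma<1$, then each of $F_\pm$ has exactly one positive zero $y_\pm$. Moreover, $y_\pm<1$ and $F_\pm'(y_\pm)>0$.*

*Proof.* By (11) and (12), $F_\pm(0)<0<F_\pm(1)$. It therefore suffices to show that $F_\pm'>0$ at every positive zero $y$. This is clear for $\sigma=0$, when $\mu_\pm$ are real constants. Let $\sigma>0$, put $s=\sigma y$, and drop the index $\pm$. At a zero,

$$
\mu-iy=e^{-i\theta},\qquad x=\cos\theta,\qquad S:=\sin\theta=y+q>0.
$$

With $\hat\mu=y\,\frac{d}{dy}\mu(iy)$ we have

$$
\tfrac12yF'(y)=Sy+\operatorname{Re}(e^{i\theta}\hat\mu). \tag{13}
$$

**The factor $W_-$.** Let $\alpha=\arctan s$ and $\gamma=-\arg u\in(0,\alpha)$. If $\gamma\le\pi/4$, then $|D|\ge|u|$. Otherwise $|D|^2\ge|\operatorname{Im}u^2|\ge|u|^2\sin2\alpha$. In both cases $|u/D|^2\le1/\sin2\alpha$, so

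$$
|\hat\mu|=\frac A4\sin2\alpha\,\Big|1-\frac uD\Big|\le\frac A4\big(\sin2\alpha+\sqrt{\sin2\alpha}\big)\le\frac A2.
$$

By (8) and (12), $S^2\ge1-w^2>A$ and $q\le A/4$. Thus $Sy=S^2-Sq>3A/4$, and (13) is positive.

**The factor $W_+$.** Now $q>0$ and $0<x<1$. With $(a_1,a_2)=(a,b)$ and $(d_1,d_2)=(w,-w)$, the eigenvalue equation is

$$
1+is=\sum_{j=1}^2\frac{a_j}{\mu-d_j}. \tag{14}
$$

Introduce

$$
\nu=\Big(\sum_j\frac{a_j}{|\mu-d_j|^2}\Big)^{-1},\quad
\omega_j=\frac{\nu a_j}{|\mu-d_j|^2},\quad
\ell=\sum_j\omega_jd_j,\quad v=w^2-\ell^2,
$$

and put $Y=1-x$ and $\rho=q^2/Y$. The $\omega_j$ are nonnegative with sum $1$, so $v\ge0$. The real and imaginary parts of (14) give

$$
x=\ell+\nu,\qquad q=\nu s. \tag{15}
$$

We shall use the following identity at $\zeta=1$ and $\zeta=\mu$:

$$
\sum_j\frac{\omega_j}{\zeta-d_j}=\frac{\zeta+\ell}{\zeta^2-w^2}=\Big(\zeta-\ell-\frac v{\zeta+\ell}\Big)^{-1}. \tag{16}
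$$

*Step 1: the two constraints.* Since $a>b$,

$$
0<\nu w(a-b)=\sum_j\omega_jd_j|\mu-d_j|^2=\ell(\nu^2+q^2)-v(x+\nu).
$$

Hence

$$
\ell>0,\qquad v(\ell+2\nu)<\ell(\nu^2+q^2). \tag{17}
$$

Next, $|\mu-d_j|^2=(1-d_j-Y)^2+q^2$ gives

$$
\nu\Gamma=\nu-Y+Y(Y+\rho)\sum_j\frac{\omega_j}{1-d_j}.
$$

By (16), the condition $\Gamma<1$ becomes

$$
\rho<\nu-\frac v{1+\ell}. \tag{18}
$$

*Step 2: the derivative.* Put $E=v/|\mu+\ell|^2$ and

$$
L=\bar\mu-\ell-\frac v{\mu+\ell}=L_1+iL_2,\qquad L_1=\nu-E(x+\ell),\quad L_2=q(1-E).
$$

Differentiating (14) and using $\bar\mu=\mu+2iq$ and (16), we obtain

$$
is=-\frac{\hat\mu}\nu\sum_j\omega_j\frac{\bar\mu-d_j}{\mu-d_j}=-\frac{\hat\mu}\nu\cdot\frac{L}{L-2iq}.
$$

So $L\ne0$ and $\hat\mu=-iq-2q^2/L$. Therefore (13) equals $S^2-2q^2(xL_1+SL_2)/|L|^2$. Multiplying by $|L|^2/Y$ shows that it has the sign of

$$
\begin{aligned}
\Xi&=(1+x)(L_1^2+L_2^2)-2\rho(xL_1+SL_2)\\
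&=(L_1-\rho)\big((1+x)L_1+Y\rho\big)+q^2\big((1-E)\sqrt{1+x}-\sqrt\rho\big)^2.
\end{aligned}
$$

If $L_1>\rho$, then $\Xi>0$. Suppose that $L_1\le\rho$. Then $(1+x)L_1+Y\rho\le2\rho$, and (18) gives

$$
0\le\rho-L_1<E(x+\ell)-\frac v{1+\ell}=\frac{EY(x+\ell-\rho)}{1+\ell}.
$$

In particular $E>0$ and $\rho<x+\ell$. Since $\ell>0$ and $Y\rho=q^2$, we conclude that

$$
\Xi/q^2>\big((1-E)\sqrt{1+x}-\sqrt\rho\big)^2-2E(x+\ell-\rho). \tag{19}
$$

*Step 3: a bound on $E$.* By (18), $\nu^2+q^2<\nu^2+Y\nu=\nu(1-\ell)$. Also $|\mu+\ell|^2=\nu^2+q^2+4\ell x$. By (17) and the Cauchy–Schwarz inequality,

$$
\frac1E>\Big(1+\frac{2\nu}\ell\Big)\Big(1+\frac{4\ell x}{\nu(1-\ell)}\Big)\ge\Big(1+\sqrt{\frac{8x}{1-\ell}}\Big)^2.
$$

Thus $E<1$ and $E^{-1/2}-E^{1/2}>\sqrt{8x/(1-\ell)}$. Squaring gives

$$
(1-E)^2(1-\ell)>8xE>4E(x+\ell).
$$

Add $(1-E)^2(x+\ell)$ to both sides and apply Cauchy–Schwarz again:

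$$
(1-E)^2(1+x)>(1+E)^2(x+\ell)\ge(1+2E)(x+\ell)\ge\Big(\sqrt\rho+\sqrt{2E(x+\ell-\rho)}\Big)^2.
$$

So the right-hand side of (19) is positive, and $F'(y)>0$. ∎

From now on $x_\pm$ and $q_\pm$ denote the values at $y_\pm$. The factor $W_\pm$ has imaginary zeros exactly at the delays

$$
\tau_k^\pm=\frac{\arccos x_\pm+2k\pi}{y_\pm},\qquad k=0,1,2,\dots \tag{20}
$$

We set $\tau_0=\min\{\tau_0^+,\tau_0^-\}$. We use the principle of linearized stability and the following form of the Hopf theorem.

**Theorem 2.3** ([6, Chapter 11]). *Consider a steady state of a smooth one-parameter family of retarded functional differential equations. Suppose that, at some parameter value, $\pm iy$ with $y>0$ are simple characteristic roots that cross the imaginary axis with non-zero speed. Suppose also that no other integer multiple of $iy$ is a root. Then a family of nonconstant periodic solutions, with periods tending to $2\pi/y$, bifurcates from the steady state at this parameter value.*

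Our main result is the following.

**Theorem 2.4.** *Consider a positive steady state of System (1), with any $I_1,I_2,\epsilon>0$, $n\ge1$ and $\sigma\ge0$. If $\Gamma>1$, it is unstable for all $\tau\ge0$. If $\Gamma<1$, then:*

1. *All imaginary characteristic roots are simple and cross from left to right with non-zero speed as $\tau$ increases. The number of roots with positive real part is*
$$2\,\#\{k:\tau_k^+<\tau\}+2\,\#\{k:\tau_k^-<\tau\}.$$
2. *The steady state is locally exponentially stable for $0\le\tau<\tau_0$ and unstable for all $\tau>\tau_0$.*
3. *Positive nonconstant periodic solutions bifurcate from it at every delay (20), in particular at $\tau_0$.*

*Proof.* The case $\Gamma>1$ was treated after (7). Let $\Gamma<1$. At a zero $iy$ of $W_\pm$ with $y>0$, formula (13) gives

$$
\operatorname{Im}\big(e^{iy\tau}\partial_\lambda W_\pm\big)=\operatorname{Im}\big(e^{iy\tau}(1-\mu_\pm'(iy))\big)=\tfrac12F_\pm'(y)>0.
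$$

So the zero is simple. Since $\partial_\tau W_\pm=-\lambda e^{-\lambda\tau}$, we also get

$$
\operatorname{Re}\Big(\frac{d\lambda}{d\tau}\Big)^{-1}=\frac{F_\pm'(y)}{2y}>0.
$$

For $\tau=0$, (11) excludes roots with $\operatorname{Re}\lambda\ge0$. For any $\tau$, such roots satisfy $|\lambda|\le1+w+A$. By Rouché's theorem their number changes only through crossings. This proves statements 1 and 2.

For statement 3, rescale time by $\tau$, so that the equations depend smoothly on this parameter. If only one factor has imaginary zeros, Theorem 2.3 applies directly. If both do, then $\cos(y_+\tau)=x_+>0>x_-=\cos(y_-\tau)$, so $y_+\ne y_-$. Theorem 2.3 then applies to the larger frequency, even when it is a multiple of the smaller one. The small periodic solutions are positive because the steady state is. ∎

Two special cases have simpler formulas. Let $g(x)=\arccos x/\sqrt{1-x^2}$, a decreasing function with $g(0)=\pi/2$ and $g(1^-)=1$.

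For $\sigma=0$, factorization (10) is the usual diagonalization of a symmetric coupling matrix, as in [7]. For arbitrary inputs, the critical delay is then

$$
\tau_{\rm qs}=g(\mu_+(0)),\qquad \mu_+(0)=\tfrac12\Big(A+\sqrt{A^2+4(a-b)w+4w^2}\Big). \tag{21}
$$

For equal inputs, $\mu_-=-w$ and $\mu_+=w+a\kappa$. The factors $W_+$ and $W_-$ describe in-phase and anti-phase oscillations, and

$$
\tau_0^+=\frac1{y_+}\arccos\Big(w+\frac a{1+\sigma^2y_+^2}\Big),\qquad\tau_0^-=g(-w).
$$

This corrects formula (25) of [8], in which the middle term of the numerator should contain $y_+^2$ instead of $y_+$.

### 2.3. Dependence of the critical delay on the parameters

**Theorem 2.5.** *At every positive steady state with $\Gamma<1$ the following hold.*

1. *$1<\tau_0<2+\sqrt2$.*
2. *$\tau_0>\tau_{\rm qs}$ for all $\sigma>0$, and $\tau_0\to\tau_{\rm qs}$ as $\sigma\to0$.*
3. *If $\sigma\le\pi/2-1$, then $\tau_0=\tau_0^+\le\pi/2<\tau_0^-$.*

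*Conversely, for each $\sigma>\pi/2-1$ there are $n,\epsilon,I_1,I_2$ and a steady state with $\Gamma<1$ for which $\tau_0^-<\tau_0^+$.*

*Proof.* Since $y_\pm+q_\pm=\sqrt{1-x_\pm^2}$, we have

$$
\tau_0^\pm=g(x_\pm)\,(1+q_\pm/y_\pm). \tag{22}
$$

By (11) and (12), $\tau_0^->\pi/2>\tau_{\rm qs}>1$. They also give $\tau_0^+\ge\tau_{\rm qs}$, strictly if $\sigma>0$. As $\sigma\to0$, we have $x_+\to\mu_+(0)$ because $y_+<1$, and $q_+/y_+\le A\sigma\to0$. This proves statement 2 and the lower bound in statement 1.

Write $x=x_+=\cos\theta$. By (15), (17) and (18),

$$
q_+^2\le x(1-x),\qquad q_+/y_+\le\sigma x.
$$

Both inequalities are trivial for $\sigma=0$. The first gives $y_+\ge\sqrt{1-x}/(\sqrt{1+x}+\sqrt x)$. Since $\sqrt x\le\cos(\theta/2)$,

$$
\tau_0^+=\frac\theta{y_+}\le(2+\sqrt2)\,\frac{\theta/2}{\tan(\theta/2)}<2+\sqrt2.
$$

The second gives $\tau_0^+\le g(x)(1+\sigma x)$. The function $1/g(x)=\int_0^1\cos(s\arccos x)\,ds$ is concave. Indeed, the $x$-derivative of the integrand is $s\sin(s\theta)/\sin\theta$, which is nondecreasing in $\theta$. Comparing $1/g$ with its chord on $[0,1]$ yields

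$$
g(x)\big(1+(\pi/2-1)x\big)\le\pi/2,
$$

which proves statement 3.

Now let $\sigma>\pi/2-1$. Choose $x\in(0,1)$ with

$$
g(x)(1+\sigma x)>\pi/2,\qquad\sigma^2x<1+2\sigma x.
$$

For $\sigma\le2$ take $x$ near $1$. For $\sigma>2$ take $x$ near $0$ and use $g'(0)=-1$. Put $y=\sqrt{1-x^2}/(1+\sigma x)$ and $a=x(1+\sigma^2y^2)$. The second condition on $x$ is equivalent to $a<1$.

For large $n$, let $\epsilon=2a/n$ and $I_1=I_2=1-a/n$. Then $r_1=r_2=1$, $w=a/n$ is a steady state with this value of $a$ in (3), with $b=0$ and with $\Gamma<1$. As $n\to\infty$, $F_+(\eta)$ converges uniformly on $[0,1]$ to

$$
\frac{(a+\sigma\eta^2)^2+\eta^2}{1+\sigma^2\eta^2}-1,
$$

whose only nonnegative zero is $\eta=y$. Hence $\tau_0^+\to g(x)(1+\sigma x)>\pi/2$, while $\tau_0^-=g(-w)\to\pi/2$. ∎

### 2.4. Global behavior

Delayed solutions can become negative, and then $f(r_1r_2)$ need not be defined. We set $f(p)=0$ for $p<0$. This convention does not affect nonnegative solutions.

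We take continuous initial rates on $[-\tau,0]$ and, if $\sigma>0$, initial weights in $[0,\epsilon)$. The weights then stay in $[0,\epsilon)$. The rate equations have linear growth, so solutions exist for all $t\ge0$.

**Theorem 2.6.** *Let $0\le\tau\le1$, $\sigma\ge0$, $n\ge1$ and $I_1,I_2>0$, with initial data as above.*

1. *If $\epsilon<1$, every solution converges to a positive steady state.*
2. *For any $\epsilon>0$, every bounded nonnegative solution converges to a positive steady state.*

*In both cases $r_1-r_2\to(I_1-I_2)/(1+w_\infty)$, where $w_\infty$ is the limiting weight.*

*The bound $\tau\le1$ is optimal in the following sense. For any $n$, $\sigma$, ratio $I_1/I_2$ and $\bar\tau>1$, there is a positive nonconstant periodic solution for some $\epsilon<1$, some inputs with this ratio and some $\tau<\bar\tau$.*

The proof combines a joint energy for activities and weights, an idea of Dong and Hopfield [3], with a Lyapunov–Krasovskii term. Such terms are standard for delayed leakage; see [5].

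*Proof.* Put $r=(r_1,r_2)$, $I=(I_1,I_2)$, $w=(w_1+w_2)/2$ and $h=\frac12(w_1-w_2)(-r_2,r_1)$. Then

$$
\dot r=-r(t-\tau)+w\,(r_2,r_1)+I+h.
$$

For $\sigma>0$ we have $|h|\le Ce^{-t/\sigma}|r|$, and for $\sigma=0$ we have $h=0$. Here and below $C$ denotes constants independent of $t$.

Let $\varphi(w)=(w/(\epsilon-w))^{1/n}$, so that $\epsilon f(\varphi(w))=w$. Define

$$
V=\tfrac12|r|^2-I\cdot r+
\begin{cases}
-wr_1r_2+\int_0^w\varphi, & \sigma>0,\\[2pt]
-\epsilon\int_0^{r_1r_2}f, & \sigma=0.
\end{cases}
$$

In both cases, for $t\ge\tau$,

$$
V\ge\tfrac12(1-\epsilon)|r|^2-I\cdot r,\qquad \nabla_rV=\int_{t-\tau}^t\dot r(s)\,ds-\dot r+h. \tag{23}
$$

The function $\epsilon f$ is nondecreasing and has a Lipschitz constant $\Lambda$. For $\sigma>0$ this gives

$$
\partial_wV\,\dot w=(\varphi(w)-r_1r_2)\,\dot w\le-\sigma\dot w^2/\Lambda.
$$

Set

$$
\mathcal E(t)=V+\frac12\int_{t-\tau}^t(s-t+\tau)|\dot r(s)|^2\,ds.
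$$

Differentiation yields

$$
\dot{\mathcal E}\le-(1-\tau)|\dot r|^2-\frac12\int_{t-\tau}^t|\dot r(t)-\dot r(s)|^2ds-\frac\sigma\Lambda\dot w^2+h\cdot\dot r, \tag{24}
$$

where the last two terms are absent if $\sigma=0$.

*Boundedness for $\epsilon<1$.* For $\sigma=0$ this follows directly from (23) and (24). For $\sigma>0$ let $M(t)=1+\max_{[-\tau,t]}|r|^2$. Then $|h\cdot\dot r|\le Ce^{-t/\sigma}M(t)$, so (23) and (24) give

$$
M(t)\le C+C\int_\tau^te^{-s/\sigma}M(s)\,ds.
$$

By Gronwall's inequality, $M$ is bounded.

*Convergence.* Along a bounded solution, $\mathcal E$ is bounded below and $h\cdot\dot r$ is integrable. So each dissipation term in (24) is integrable. The equations show that $\dot r$, and $\dot w$ when $\sigma>0$, are bounded and Lipschitz on $[\tau,\infty)$. The dissipation terms are thus uniformly continuous, and they tend to zero. Hence $\dot w\to0$ if $\sigma>0$, and $\dot r\to0$ if $\tau<1$.

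If $\tau=1$, the integral term and the Lipschitz bound give $\max_{s\in[t-1,t]}|\dot r(t)-\dot r(s)|\to0$. For each positive integer $N$ it follows that

$$
r(t)-r(t-N)-N\dot r(t)\to0.
$$

Thus $\limsup|\dot r|\le2\sup|r|/N$ for every $N$, and again $\dot r\to0$.

Consequently every accumulation point of the solution is a steady state. It is positive, by (2) in case 1 and because $r_i\ge I_i$ in case 2. The set of accumulation points is connected, and it is finite by Theorem 2.1. So the solution converges, and (2) gives the limit of $r_1-r_2$.

*Optimality.* Choose $\epsilon<1$ with $g(\epsilon)<\bar\tau$. A positive steady state exists for all inputs, since $\Psi$ runs from $-\infty$ to $+\infty$. Let the inputs tend to infinity with fixed ratio. By (2), $r_1r_2\to\infty$ and $w\to\epsilon$, while $r_1/r_2$ stays between $1$ and $I_1/I_2$. Writing $f=f(r_1r_2)$, we get

$$
A=\epsilon nf(1-f)\Big(\frac{r_1}{r_2}+\frac{r_2}{r_1}\Big)\to0.
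$$

Thus $\Gamma\to0$, $x_+\to\epsilon$ and $q_+/y_+\to0$. By (22), $\tau_0\to g(\epsilon)<\bar\tau$. Theorem 2.4 now provides the periodic solutions. ∎

## 3. Numerical examples

The simulations in [8] use $I_1=0.6$, $I_2=0.7$ and $\sigma=0.5$, so they lie outside the symmetric theory. We evaluate our formulas for them. The rounded values are illustrations and are not used in any proof.

For $n=2$ and $\epsilon=0.6$ there is a steady state $(r_1,r_2,w)\approx(0.726,0.812,0.155)$. Formulas (20) and (21) give $\tau_0\approx1.42$ and $\tau_{\rm qs}\approx1.15$. Coefficient set 3 of [8] has $\tau=1.2$, between these values. This agrees with the reported convergence in the three-equation model and growing oscillations in the two-equation model. By Theorem 2.5, the opposite discrepancy in linear stability never occurs.

For $n=4$ (set 4), the lowest steady state has $w\approx0.02$ and $\tau_{\rm qs}\approx1.41$. It is therefore stable in both models at $\tau=1.2$, again as reported. The remaining five sets have $\epsilon<1$ and $\tau<1$, so Theorem 2.6 applies to them.

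## 4. Discussion

The single loss of stability found in [4, 8] does not depend on symmetry. It holds under any constant stimulus and for plasticity of any speed. The proof of Lemma 2.2 uses only $0<w<1$, $a>b\ge0$ and $\Gamma<1$. Theorem 2.4 therefore extends to any smooth plasticity function that is positive and has positive derivative at the steady state.

Theorem 2.6 also bears on the decision itself. For $\epsilon<1$ and $\tau\le\tau_r$, delay may reverse the order of the two activities for a while, but the population with the larger input eventually stays ahead. On the other hand, a stimulus can create a third stable steady state, which is impossible for equal inputs and for integer Hill coefficients.

We have not determined the direction of the Hopf bifurcation or the local behavior in the degenerate case $\Gamma=1$. The upper bound $2+\sqrt2$ is not claimed to be optimal. The global dynamics for delays between $\tau_r$ and the critical delay also remain open.

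## 5. References

1. N. Z. Bielczyk, K. Piskała, M. Płomecka, P. Radziński, L. Todorova, U. Foryś. Time-delay model of perceptual decision making in cortical networks. *PLoS One* 14 (2019), e0211885.
2. K. L. Cooke, P. van den Driessche. On zeroes of some transcendental equations. *Funkcialaj Ekvacioj* 29 (1986), 77–90.
3. D. W. Dong, J. J. Hopfield. Dynamic properties of neural networks with adapting synapses. *Network* 3 (1992), 267–283.
4. U. Foryś, N. Z. Bielczyk, K. Piskała, M. Płomecka, J. Poleszczuk. Impact of time delay in perceptual decision-making: neuronal population modeling approach. *Complexity* (2017).
5. K. Gopalsamy. Leakage delays in BAM. *J. Math. Anal. Appl.* 325 (2007), 1117–1132.
6. J. K. Hale, S. M. Verduyn Lunel. *Introduction to Functional Differential Equations.* Springer, 1993.
7. C. M. Marcus, R. M. Westervelt. Stability of analog neural networks with delay. *Phys. Rev. A* 39 (1989), 347–359.
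8. B. Morawski, A. Czartoszewska. Impact of Hill coefficient and time delay on a perceptual decision-making model. arXiv:2506.19853 (2025).
9. K. Piskała et al. (2017), as cited in [8, reference 6].
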